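# A pathwise proof of consistency for Moreau-Yosida Langevin sampling

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the consistency theorem of Luu, Fadili and Chesneau for the Euler discretization of a Moreau-Yosida regularized Langevin diffusion. It consists of two scalar inequalities along a fixed Brownian path and uses no stochastic calculus. The theorem is false as printed, because its hypotheses do not control the gradient of the smooth part of the potential. We prove convergence when this gradient is $O(\|\boldsymbol\theta\|\log\|\boldsymbol\theta\|)$, and show that no faster growth can be allowed. The rate $\delta^{1/2}$ follows when its Lipschitz constants grow at most logarithmically. Three of the original hypotheses are not needed.

**Keywords** Langevin diffusion · Euler scheme · Moreau envelope · Strong convergence · Non-smooth distributions

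## 1 Introduction

### 1.1 Problem statement

Consider a density on $\mathbb R^p$ proportional to $\exp(-L-H\circ\boldsymbol D^\top)$, where $\boldsymbol D\in\mathbb R^{p\times q}$, the function $L$ has a locally Lipschitz gradient, and $H$ may be non-smooth and non-convex. To sample from it, Luu et al (2020) replace $H$ by its Moreau envelope, with parameter $\gamma>0$ and metric $\boldsymbol M$. Writing $P=\mathrm{prox}^{\boldsymbol M}_{\gamma H}$, this gives the drift

$$\boldsymbol\psi(\boldsymbol\theta)=-\frac12\nabla L(\boldsymbol\theta)-\frac1{2\gamma}\boldsymbol D\boldsymbol M\big(\boldsymbol D^\top\boldsymbol\theta-P(\boldsymbol D^\top\boldsymbol\theta)\big) \tag{1}$$

and the stochastic differential equation (SDE)

$$d\mathbf L(t)=\boldsymbol\psi(\mathbf L(t))\,dt+d\mathbf W(t), \tag{2}$$

where $\mathbf W$ is a standard Brownian motion. The algorithm is the Euler scheme

$$\mathbf L_{k+1}=\mathbf L_k+\delta\boldsymbol\psi(\mathbf L_k)+\mathbf W((k+1)\delta)-\mathbf W(k\delta),\qquad \mathbf L_0=\mathbf L(0). \tag{3}$$

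Let $\mathbf L^\delta$ be its continuous-time extension, defined in (5) below. Fix $T>0$ and set

$$\mathcal E_\delta=\sup_{0\le t\le T}\|\mathbf L^\delta(t)-\mathbf L(t)\|.$$

### 1.2 The consistency theorem

Theorem 1 of Luu et al (2020) assumes (**H.0**)-(**H.5**), recalled in Section 3, and that $\mathbf L(0)$ has moments of all orders. It asserts that

$$\big\|\mathbb E[\mathbf L^\delta(T)]-\mathbb E[\mathbf L(T)]\big\|\le\mathbb E[\mathcal E_\delta]\underset{\delta\to0}{\longrightarrow}0, \tag{4}$$

with rate $\delta^{1/2}$ if $P$ is globally Lipschitz. We refer throughout to the manuscript version of that paper.

**This statement cannot be proved verbatim.** In Proposition 1 all its hypotheses hold, $P$ is globally Lipschitz, and yet $\mathbb E[\mathcal E_\delta]=+\infty$ for every $\delta\le T/2$. The original proof has two gaps. It claims moment bounds for the scheme from a one-sided condition on the drift, which does not imply them. For the rate, it invokes results that need all of $\boldsymbol\psi$, and not only $P$, to be globally Lipschitz. Both gaps concern $\nabla L$.

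### 1.3 Contributions and relation to prior work

We prove (4) under the optimal growth condition on $\nabla L$. We prove the rate under a condition weaker than the global Lipschitz continuity that the original proof uses implicitly. Both conditions hold when $L$ is zero or quadratic, which covers the forward-backward algorithm and all the experiments of Luu et al (2020). With no added condition, we prove that $\mathcal E_\delta\to0$ on every path along which the diffusion exists.

The original argument combines the existence and moment theorems of Mao (2007), the convergence theorem of Higham et al (2002), and a separate theorem for the rate. These rest on Itô's formula, martingale inequalities and localization. Here a single explicit random radius contains the diffusion and all its discretizations. This radius gives existence, domination and the Lipschitz constant for the rate. Since the noise cancels in the error, one application of Gronwall's lemma does the rest.

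The tools are classical. Solving an SDE path by path goes back, in greater generality, to Doss (1977) and Sussmann (1978). Gyöngy (1998) proved almost sure convergence of the Euler scheme for locally Lipschitz coefficients. The closest argument to our Theorem 1(i) is in Jentzen et al (2019, Section 4), where pathwise Euler convergence for additive noise is derived from a discrete Gronwall inequality and used to prove measurability of solutions. Lemma 2 is an instance of the argument of Bihari (1956). Logarithmic growth conditions were used for non-explosion by Fang and Zhang (2005), and logarithmic Lipschitz constants for Euler rates by Yuan and Mao (2008).

Our counterexamples follow the principle of Hutzenthaler et al (2011): a rare event on which the scheme grows fast can ruin its moments. Those authors treat growth of polynomial order greater than one, and note that the drift $x\log|x|$ escapes their estimates. To our knowledge, the threshold given by Theorem 1(ii) and Proposition 2 has not been recorded before. For faster growth, Johnston (2026) restores convergence under other assumptions by discarding explosive trajectories.

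### 1.4 Paper organization

Section 2 fixes notation and Section 3 lists the assumptions. The main result is in Section 4 and the counterexamples are in Section 5. All proofs are given in Section 6.

## 2 Notations and Preliminaries

**Vectors and functions** We write $\|\cdot\|$ for the Euclidean norm and $B_\rho$ for the closed ball of radius $\rho$ centered at $0$. For $\boldsymbol M$ symmetric positive definite, $\|\boldsymbol u\|_{\boldsymbol M}^2=\langle\boldsymbol u,\boldsymbol M\boldsymbol u\rangle$. The Moreau envelope of $H$ is

$${}^{\boldsymbol M,\gamma}H(\boldsymbol u)=\inf_{\boldsymbol v\in\mathbb R^q}\Big\{\frac1{2\gamma}\|\boldsymbol v-\boldsymbol u\|_{\boldsymbol M}^2+H(\boldsymbol v)\Big\},$$

and $P(\boldsymbol u)$ is the set of minimizers. A function is level-coercive if it is bounded below by $a\|\cdot\|+b$ for some $a>0$ and $b\in\mathbb R$.

**Paths** Set $s_\delta=\delta\lfloor s/\delta\rfloor$ for $\delta>0$, and $s_0=s$. With $\boldsymbol w(t)=\mathbf L(0)+\mathbf W(t)$, consider

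$$\mathbf L^\delta(t)=\boldsymbol w(t)+\int_0^t\boldsymbol\psi(\mathbf L^\delta(s_\delta))\,ds,\qquad\delta\ge0. \tag{5}$$

For $\delta>0$ this explicitly defines a continuous path with $\mathbf L^\delta(k\delta)=\mathbf L_k$. (The corresponding display of Luu et al (2020) has a sign misprint; (5) agrees with their scheme.)

For $\delta=0$, (5) is the SDE (2), so $\mathbf L^0=\mathbf L$. Equivalently, $\boldsymbol x=\mathbf L-\boldsymbol w$ solves the ordinary differential equation $\boldsymbol x'=\boldsymbol\psi(\boldsymbol x+\boldsymbol w(t))$ with $\boldsymbol x(0)=0$. If $\boldsymbol\psi$ is locally Lipschitz, the Cauchy-Lipschitz theorem gives a unique maximal solution, which is either unbounded or defined on all of $[0,T]$.

**Brownian motion** Besides continuity of paths, the main proof uses two facts. First, $\sup_{t\le T}\|\mathbf W(t)\|$ has moments of all orders, by the reflection principle. Second, by scaling and Minkowski's inequality,

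$$I_\delta:=\int_0^T\|\mathbf W(s)-\mathbf W(s_\delta)\|\,ds\quad\text{satisfies}\quad\mathbb E[I_\delta^r]^{1/r}\le T\,\mathbb E[\|\mathbf W(1)\|^r]^{1/r}\,\delta^{1/2},\quad r\ge1. \tag{6}$$

## 3 Moreau-Yosida regularization

Throughout, $\nabla L$ is locally Lipschitz. The assumptions of Luu et al (2020) are listed below. We label (**H.0**) their standing condition on $L$. They also take $\mathrm{Argmin}(H)\neq\emptyset$.

- (**H.0**) $\langle\boldsymbol\theta,\nabla L(\boldsymbol\theta)\rangle\le K(1+\|\boldsymbol\theta\|^2)$ for some $K$.
- (**H.1**) $H:\mathbb R^q\to\mathbb R$ is lower semicontinuous and bounded below.
- (**H.2**) $P$ is single-valued.
- (**H.3**) Either (a) $L$ is bounded below, $H$ is level-coercive and $\boldsymbol D$ is surjective, or (b) $L+H\circ\boldsymbol D^\top$ is level-coercive and $H$ is Lipschitz.
- (**H.4**) $P$ is locally Lipschitz.
- (**H.5**) $\langle\boldsymbol D^\top\boldsymbol\theta,\boldsymbol MP(\boldsymbol D^\top\boldsymbol\theta)\rangle\le K(1+\|\boldsymbol\theta\|^2)$ for some $K$.

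Of these we only use (**H.1**), (**H.2**) and (**H.4**). The next lemma is standard (cf. Rockafellar and Wets, 1998, Chapters 1 and 10).

**Lemma 1** *Assume (**H.1**), (**H.2**) and (**H.4**).*

*(i) The drift $\boldsymbol\psi$ is locally Lipschitz, and $\boldsymbol\psi+\frac12\nabla L$ grows at most linearly.*

*(ii) $\boldsymbol\psi=-\frac12\nabla\big(L+({}^{\boldsymbol M,\gamma}H)\circ\boldsymbol D^\top\big)$.*

Part (ii) serves only to identify (2) as the Langevin diffusion of the smoothed density.

## 4 Langevin diffusion with Moreau-Yosida regularization

In this section (**H.1**), (**H.2**) and (**H.4**) are in force. We introduce two conditions on $L$.

- (**H.6**) There is $K$ such that $\|\nabla L\|\le K\rho\log\rho$ on $B_\rho$, for all $\rho\ge e$.
- (**H.7**) There is $K$ such that $\nabla L$ is $(K\log\rho)$-Lipschitz on $B_\rho$, for all $\rho\ge e$.

Clearly (**H.7**) implies (**H.6**), and both hold if $\nabla L$ is globally Lipschitz.

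### 4.1 Well-posedness

Under (**H.6**), Lemma 1(i) allows us to enlarge $K$ so that

$$\|\boldsymbol\psi\|\le K\rho\log\rho\quad\text{on }B_\rho,\quad\text{for all }\rho\ge e. \tag{7}$$

**Lemma 2** *Assume (7). For every $\delta\ge0$, the solution of (5) exists on $[0,T]$ and stays in $B_R$, where*

$$R=\Big(e+\sup_{t\le T}\|\boldsymbol w(t)\|\Big)^{\exp(KT)}.$$

### 4.2 Discretization

The error is controlled by the oscillation of the exact path,

$$\Delta_\delta:=\int_0^T\|\mathbf L(s)-\mathbf L(s_\delta)\|\,ds\le T\delta\sup_{t\le T}\|\boldsymbol\psi(\mathbf L(t))\|+I_\delta, \tag{8}$$

where the inequality follows from (5) with step $0$.

**Lemma 3** *Suppose that $\mathbf L$ exists on $[0,T]$, and let $\tau\le T$. If $\boldsymbol\psi$ is $\Lambda$-Lipschitz on a ball containing $\mathbf L([0,\tau])$ and $\mathbf L^\delta([0,\tau])$, then*

$$\sup_{t\le\tau}\|\mathbf L^\delta(t)-\mathbf L(t)\|\le\Lambda e^{\Lambda T}\Delta_\delta.$$

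We can now state the main result.

**Theorem 1** *Assume (**H.1**), (**H.2**) and (**H.4**), and that $\mathbf L(0)$ has moments of all orders.*

*(i) On every path for which $\mathbf L$ exists on $[0,T]$, we have $\mathcal E_\delta\to0$ as $\delta\to0$.*

*(ii) Under (**H.6**), the SDE (2) has a unique strong solution, and $\mathbb E[\mathcal E_\delta^r]\to0$ for every $r\ge1$. In particular, (4) holds.*

*(iii) If (**H.7**) holds and $P$ is globally Lipschitz, then for every $r\ge1$ there is $C$ such that $\mathbb E[\mathcal E_\delta^r]^{1/r}\le C\delta^{1/2}$ for all $\delta\in\,]0,1]$.*

*Remark 1* Suppose only that $\mathbf L$ exists almost surely, as the original statement presupposes. By (i) and Vitali's theorem, (4) holds if and only if $\mathcal E_\delta$ is asymptotically uniformly integrable as $\delta\to0$. So (i) also covers every case in which the moment bounds claimed in the original proof are true. Moreover, (6), (8) and the proof of (i) show that $\mathcal E_\delta=O(\delta^{1/2})$ in probability, with no added condition on $L$ or $P$.

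*Remark 2* If $\nabla L$ grows at most linearly, the proof of Lemma 2 gives a radius $R$ that is linear in $\sup_{t\le T}\|\boldsymbol w(t)\|$. The single moment $\mathbb E\|\mathbf L(0)\|^r$ then suffices in (ii), and also in (iii) if $\nabla L$ is globally Lipschitz.

## 5 Necessity of a growth condition

Take $p=q=2$, $\boldsymbol D=\boldsymbol M=\mathbf I_2$ and $H=\|\cdot\|$. Then $P(\boldsymbol u)=(1-\gamma/\|\boldsymbol u\|)_+\boldsymbol u$ is 1-Lipschitz, and

$$\boldsymbol\psi=-\tfrac12\nabla L+\boldsymbol b,\qquad\boldsymbol b(\boldsymbol\theta)=-\frac{\boldsymbol\theta}{2\max(\gamma,\|\boldsymbol\theta\|)},\qquad\|\boldsymbol b\|\le\tfrac12.$$

Call $L$ *admissible* if it is $C^\infty$, bounded below, and satisfies $|\langle\boldsymbol\theta,\nabla L(\boldsymbol\theta)\rangle|\le K(1+\|\boldsymbol\theta\|^2)$ for some $K$. For admissible $L$, all of (**H.0**)-(**H.5**) hold. Because of the absolute value, the examples below would also survive a change of sign in (**H.0**).

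**Proposition 1** *There is an admissible $L$ such that, with $\mathbf L(0)=0$, we have $\mathbb E[\mathcal E_\delta]=+\infty$ for all $\delta\in\,]0,T/2]$.*

The next result shows that (**H.6**) cannot be relaxed by any unbounded factor.

**Proposition 2** *Let $h:[0,+\infty[\,\to[1,+\infty[$ be non-decreasing and unbounded, and let $T=1$. There are an admissible $L$, a constant $K$ and an initial point with moments of all orders such that*

$$\|\nabla L\|\le Kh(\rho)\,\rho\log\rho\ \text{ on }B_\rho\text{ for all }\rho\ge e,\qquad\text{and}\qquad\limsup_{\delta\to0}\mathbb E[\mathcal E_\delta]=+\infty.$$

We do not claim that (**H.7**) is optimal for the rate.

## 6 Proofs

**Proof of Lemma 1** (i) Local Lipschitz continuity follows from (1) and (**H.4**). Comparing the minimizer $P(\boldsymbol u)$ with the competitor $0$ gives

$$\|\boldsymbol u-P(\boldsymbol u)\|_{\boldsymbol M}^2\le\|\boldsymbol u\|_{\boldsymbol M}^2+2\gamma\big(H(0)-\inf H\big).$$

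Hence the second term of (1) grows at most linearly.

(ii) Write $G={}^{\boldsymbol M,\gamma}H$ and $\boldsymbol g(\boldsymbol u)=\gamma^{-1}\boldsymbol M(\boldsymbol u-P(\boldsymbol u))$. Using $P(\boldsymbol u)$ as a competitor for $G(\boldsymbol v)$ gives

$$G(\boldsymbol v)-G(\boldsymbol u)\le\langle\boldsymbol g(\boldsymbol u),\boldsymbol v-\boldsymbol u\rangle+\frac1{2\gamma}\|\boldsymbol v-\boldsymbol u\|_{\boldsymbol M}^2.$$

Exchanging $\boldsymbol u$ and $\boldsymbol v$ gives a matching lower bound, since $\boldsymbol g$ is continuous. Thus $\nabla G=\boldsymbol g$. □

**Proof of Lemma 2** On the interval of existence, set

$$z(t)=e+\sup_{s\le T}\|\boldsymbol w(s)\|+\int_0^t\|\boldsymbol\psi(\mathbf L^\delta(s_\delta))\|\,ds.$$

This function is non-decreasing and piecewise $C^1$, and $\|\mathbf L^\delta\|\le z$ by (5). Hence $\|\mathbf L^\delta(t_\delta)\|\le z(t)$, and (7) gives $z'\le Kz\log z$, that is, $(\log\log z)'\le K$. Therefore $z(t)\le z(0)^{\exp(Kt)}\le R$. For $\delta=0$, this bound shows that the maximal solution is defined on $[0,T]$. □

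**Proof of Lemma 3** Let $f(t)=\sup_{s\le t}\|\mathbf L^\delta(s)-\mathbf L(s)\|$. When the two equations (5) are subtracted, $\boldsymbol w$ cancels. So for $t\le\tau$,

$$f(t)\le\Lambda\int_0^t\|\mathbf L^\delta(s_\delta)-\mathbf L(s)\|\,ds\le\Lambda\int_0^tf(s)\,ds+\Lambda\Delta_\delta.$$

Gronwall's lemma concludes. □

**Proof of Theorem 1** (i) Let $\Lambda$ be a Lipschitz constant of $\boldsymbol\psi$ on the ball of radius $1+\sup_{t\le T}\|\mathbf L(t)\|$. As $\mathbf L$ is uniformly continuous, $\Delta_\delta\to0$. Take $\delta$ so small that $\Lambda e^{\Lambda T}\Delta_\delta<1$. Then the error cannot reach $1$, since Lemma 3 would be contradicted at the first time $\tau$ at which it did. Lemma 3 thus applies with $\tau=T$, and $\mathcal E_\delta\le\Lambda e^{\Lambda T}\Delta_\delta\to0$.

(ii) By Lemma 2, $\mathbf L$ exists on every path and $\mathcal E_\delta\le2R$. The solution is unique by Section 2, and it is adapted because, by (i), it is the limit of the adapted processes $\mathbf L^\delta$. The radius $R$ has moments of all orders, since $\mathbf L(0)$ and $\sup_{t\le T}\|\mathbf W(t)\|$ do. Dominated convergence and (i) give $\mathbb E[\mathcal E_\delta^r]\to0$. The inequality in (4) is Jensen's.

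(iii) Choose $K$ so that (7) holds and $\boldsymbol\psi$ is $(K\log\rho)$-Lipschitz on $B_\rho$ for all $\rho\ge e$. By Lemma 2, we may apply Lemma 3 with $\tau=T$ and $\Lambda=K\log R$. Using (7), (8) and $\log R\le R$, we get

$$\mathcal E_\delta\le KR^{KT+1}\big(KTR^2\delta+I_\delta\big).$$

All moments of $R$ are finite, so the Cauchy-Schwarz inequality and (6) give the claim. □

The main proof ends here. The counterexamples use one further standard fact (Mao, 2007, Chapter 2, Theorems 3.6 and 4.1). Suppose that $\boldsymbol\psi$ is locally Lipschitz, that $\langle\boldsymbol\theta,\boldsymbol\psi(\boldsymbol\theta)\rangle\le K(1+\|\boldsymbol\theta\|^2)$, and that $\mathbf L(0)$ is square integrable and independent of $\mathbf W$. Then (2) has a unique global solution, and $\mathbb E\|\mathbf L(t)\|^2<+\infty$ for all $t$. This applies to every admissible $L$.

**Proof of Proposition 1** Let $\chi\ge0$ be a non-zero $C^\infty$ function supported in $]0,1[$. In polar coordinates $(\rho,\varphi)$, define

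$$L=\sum_{n\ge1}\chi(\rho-n)\sin\big(2^{n^3}\varphi\big).$$

The terms have disjoint supports. So $L$ is smooth and bounded, and $\langle\boldsymbol\theta,\nabla L\rangle=\rho\,\partial_\rho L=O(\rho)$. Thus $L$ is admissible.

Since $\boldsymbol\psi(0)=0$, we have $\mathbf L_1=\mathbf W(\delta)$. Using $\rho\|\nabla L\|\ge|\partial_\varphi L|$ and $\int_0^{2\pi}|\cos(N\varphi)|\,d\varphi=4$ for integers $N\ge1$, we obtain

$$\mathbb E\|\nabla L(\mathbf L_1)\|\ge\frac{2}{\pi\delta}\Big(\int\chi\Big)\sum_{n\ge1}2^{n^3}e^{-(n+1)^2/(2\delta)}=+\infty.$$

In the expression (3) for $\mathbf L_2$, every term other than $-\frac\delta2\nabla L(\mathbf L_1)$ is integrable. Hence $\mathbb E\|\mathbf L_2\|=+\infty$, whereas $\mathbb E\|\mathbf L(2\delta)\|<+\infty$. □

**Proof of Proposition 2** We build a potential that drives the scheme along a spiral. Identify $\mathbb R^2$ with $\mathbb C$, and set $z_k=(1+i)^k$ and $v_k=iz_k/|z_k|$. Choose inductively integers $k_j\ge8$, $j\ge1$, so large that, with $N_j=jk_j$,

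$$k_{j+1}\ge k_j+N_j,\qquad N_j\le|z_{k_j}|,\qquad h(|z_{k_j}|/2)\ge j.$$

Take non-negative $C^\infty$ functions $\chi$ on $\mathbb C$ and $\sigma$ on $\mathbb R$ as follows. The function $\chi$ equals $1$ for $|z-1|\le1/10$ and vanishes for $|z-1|\ge1/8$. The function $\sigma$ has compact support, and $\sigma'=-1$ on $[-1,1]$. Define

$$L(\boldsymbol\theta)=2\sum_{j\ge1}\ \sum_{k_j\le k<k_j+N_j}N_j|z_k|\,\chi(\boldsymbol\theta/z_k)\,\sigma(\langle v_k,\boldsymbol\theta\rangle).$$

*The potential.* The terms are supported in the disjoint annuli $\frac78|z_k|\le\|\boldsymbol\theta\|\le\frac98|z_k|$, so $L$ is smooth and non-negative. The gradient of $\chi(\cdot/z_k)$ is $O(1/|z_k|)$, and $\sigma(t)$, $\sigma'(t)$ and $t\sigma'(t)$ are bounded. On the annulus of the term $(j,k)$ we therefore have

$$\|\nabla L(\boldsymbol\theta)\|+|\langle\boldsymbol\theta,\nabla L(\boldsymbol\theta)\rangle|\le CN_j\|\boldsymbol\theta\|,$$

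with $C$ independent of $j$ and $k$. On that annulus, $N_j\le2\|\boldsymbol\theta\|$, so $L$ is admissible. There we also have $j\le h(\|\boldsymbol\theta\|)$ and $k_j\le4\log_2\|\boldsymbol\theta\|$, which gives the required growth bound.

Finally, $|z_k|\ge16$ and $\langle v_k,z_k\rangle=0$. Hence, for each term $(j,k)$,

$$-\tfrac12\nabla L(\boldsymbol\theta)=N_j\,iz_k=N_j(z_{k+1}-z_k)\qquad\text{whenever }\|\boldsymbol\theta-z_k\|\le1. \tag{9}$$

*The initial point.* Let $\mathbf L(0)$ be independent of $\mathbf W$, equal to $z_{k_j}$ with probability $2^{-N_j/2}$ for each $j$, and equal to $0$ otherwise. These probabilities sum to at most $\sum_j2^{-4j}<1$. For every $r\ge1$,

$$\mathbb E\|\mathbf L(0)\|^r=\sum_j2^{(r-j)k_j/2}<+\infty.$$

*The scheme.* Take $\delta=1/N_j$, and consider the event on which $\mathbf L(0)=z_{k_j}$ and $\sup_{t\le1}\|\mathbf W(t)\|\le1/2$. Its probability is $c\,2^{-N_j/2}$, with $c>0$ independent of $j$. On this event,

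$$\|\mathbf L_n-z_{k_j+n}-\mathbf W(n\delta)\|\le n\delta/2,\qquad0\le n\le N_j.$$

Indeed, the bound holds for $n=0$. If it holds for some $n<N_j$, then $\|\mathbf L_n-z_{k_j+n}\|\le1$. By (3) and (9), the vector inside the norm then changes by $\delta\boldsymbol b(\mathbf L_n)$ at the next step, and this has norm at most $\delta/2$.

Taking $n=N_j$ gives $\|\mathbf L^\delta(1)\|\ge\frac12\,2^{(k_j+N_j)/2}$ on the event. Thus

$$\mathbb E\|\mathbf L^{1/N_j}(1)\|\ge\frac c2\,2^{k_j/2}\underset{j\to\infty}{\longrightarrow}+\infty,$$

whereas $\mathbb E\|\mathbf L(1)\|<+\infty$. □
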